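# The Dimension of Lexicographic Ranking Supermartingales: An Energy Criterion for Reversible Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lexicographic ranking supermartingale (LexRSM) maps certify almost-sure termination of probabilistic programs. Two components are known to prove more than one. We ask how many components a program needs when they may be arbitrary non-negative measurable functions of the configuration.

We answer this exactly for programs without nondeterminism that perform a reversible random walk, with non-zero transition probabilities bounded below, by drawing one uniform sample per move. The answer is the least length of a sequence of functions in which each has finite truncated Dirichlet energy, weighted by the negative exponential of its predecessor. Implemented in this way, the symmetric walk needs two components on the half-line and three in the plane. Along the iterated-logarithm scale of recurrent walks, every further logarithm costs exactly one component.

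Finally, for every $d\ge3$ we construct an affine program, using only coin tosses and no nondeterminism, that has a *linear* LexRSM map with $d$ components and no measurable one with fewer.

## 1 Introduction

*Ranking supermartingales.* A ranking supermartingale is a non-negative function of the configuration whose expected value drops by a fixed amount in each step [5]. For a program without nondeterminism, one exists exactly when the expected termination time is finite from every reachable configuration. This criterion goes back to Foster [7].

*Lexicographic ranking supermartingales.* Agrawal, Chatterjee and Novotný [2] replaced the single function by a vector, ordered lexicographically. They proved that such LexRSM maps imply almost-sure termination, and they showed how to synthesize linear ones. They also gave a program with a two-dimensional map and infinite expected termination time.

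*The dimension problem.* A terminating deterministic program is ranked by one function, the number of remaining steps. Further components only compensate for a restricted shape, such as linearity. The example of [2] shows that under randomness the second component has power of its own. Does the third? Does every component? What property of a program determines how many it needs? We call the least sufficient number the *dimension* of the program. LexRSM-style certificates are known to be incomplete [8], but to our knowledge this number has not been determined beyond the separation of one from two.

*An illustration.* The following loops perform the same walk.

```
while x ≥ 1 do                 while x ≥ 1 do
  if prob(0.5)                   u := sample(Uniform[0,1]);
    then x := x+1                if u ≤ 0.5 then x := x+1
    else x := x-1                           else x := x-1 fi;
  fi                             u := 0
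od                             od
```

The left loop has no LexRSM map, whereas the right one has dimension two. Informally, its second component is of order $x^2$. This quantity drifts upwards, but the map can cancel the drift by dropping it to zero when $u$ falls in a set of measure about $1/x^2$. A concave first component, of order $\log x$, pays for these rare events. A walk closer to transience needs still rarer events to pay for the rare ones, and the dimension counts the layers of this construction.

*Our contributions.* All programs below are without nondeterminism.

1. *Energy sequences.* For reversible walks whose non-zero transition probabilities are bounded below, we relate layers of rare events to sequences of functions of finite weighted energy (Theorem 3.2).
2. *An exact criterion.* The least length of such a sequence is a lower bound on the dimension of any program that realizes the walk. It equals the dimension if the program is in *sampling form*, like the right loop above (Theorem 4.1).
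3. *Concrete dimensions.* In sampling form with bounded work per move, the planar walk has dimension three. For every $k\ge0$, a short affine program for a walk with conductances of order $n\log n\log\log n\cdots$ ($k$ factors) has dimension $k+2$. Some almost-surely terminating affine program in sampling form has no LexRSM map (Theorem 5.3).
4. *Linear maps.* For every $d\ge3$, some affine program with a $d$-dimensional linear LexRSM map has dimension exactly $d$ (Theorem 6.1). Thus no fixed number of measurable components subsumes the linear maps of [2].

Our lower bounds concern non-negative maps on the configurations of the given program. They do not concern arbitrary adapted processes, and adding variables to a program can change its dimension.

## 2 Preliminaries

### 2.1 Basic Notions

We write $[A]$ for the indicator of a statement $A$, and $1_z$ for the indicator function of a point $z$. Products of functions are pointwise, and $\sum f$ is the sum of all values of $f$. We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$. A *dyadic* number is an integer divided by a power of two.

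### 2.2 Programs and LexRSM Maps

We use the language of [2] without its nondeterministic constructs. It has real variables, assignments, conditionals, loops, sampling, and branching `prob(p)` with a constant $p$. A program is *affine* if all its expressions are affine.

A *configuration* consists of a location and a valuation of the variables. A program defines a Markov chain on configurations. We write $\mathrm{pre}\,\eta(\gamma)$ for the expected value of $\eta$ after one step from $\gamma$. An *invariant* is a Borel set containing all reachable configurations.

**Definition 2.1.** A *$d$-dimensional LexRSM map* supported by an invariant $I$ consists of real Borel functions $\eta_1,\dots,\eta_d$, non-negative on $I$, with the following property. Each non-terminal $\gamma\in I$ has a *level* $\lambda(\gamma)\in\{1,\dots,d\}$ such that
$$\mathrm{pre}\,\eta_j(\gamma)\le\eta_j(\gamma)-[j=\lambda(\gamma)]\qquad\text{for all }j\le\lambda(\gamma).\tag{1}$$
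The map is *linear* if each component is affine at each location. The *dimension* of a program is the least $d$ for which it has a LexRSM map, or $\infty$ if it has none.

This is the notion of [2], with the decrease scaled to 1. At sampling statements [2] substitutes the mean of the sample, which agrees with the expectation for linear maps. For general maps we use the expectation, as soundness requires. Choosing the least admissible level makes $\lambda$ Borel.

We use the soundness theorem of [2]: a program with a LexRSM map terminates almost surely from every reachable configuration.

Given levels $\lambda$, stop the run from $\gamma$ at the first configuration that is terminal or has level below $j$. Let $N_j(\gamma)$ be the expected number of steps taken from configurations of level $j$ until then. The next lemma is the argument of [8, Theorem 3.6], applied to each component.

**Lemma 2.2.**

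(a) Every LexRSM map satisfies $N_j\le\eta_j$ on reachable configurations.

(b) Let $I$ be an invariant closed under successors, with a Borel assignment of levels. If $N_1,\dots,N_d$ are finite on $I$, they form a LexRSM map supported by $I$.

*Proof.* For (a), the value of $\eta_j$ plus the number of level-$j$ steps taken is a non-negative supermartingale along the stopped run. For (b), we have $N_j=[\lambda=j]+\mathrm{pre}\,N_j$ at configurations of level at least $j$. ∎

### 2.3 Reversible Walks and Their Implementations

A *network* is a countable connected graph $V$ with at least two vertices, a root $o$, and symmetric conductances $c(x,y)$ that are positive on edges and zero elsewhere. Put
$$m(x)=\sum_yc(x,y),\qquad P(x,y)=c(x,y)/m(x).$$
**Throughout, we assume that $P(x,y)\ge\kappa$ on all edges, for some $\kappa>0$.** In particular, degrees are bounded. The network is *recurrent* if the walk with transition matrix $P$ reaches $o$ almost surely from every vertex.

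**Definition 2.3.** A program *realizes* the network with *cost* $\tau\colon V\to[1,\infty)$ if it has distinct reachable configurations $h(x)$, $x\in V$, such that:

- the program terminates in one step from $h(o)$;
- for $x\ne o$, a run from $h(x)$ almost surely returns to $h(V)$, needs at least $\tau(x)$ steps to do so, and returns at $h(y)$ with probability $P(x,y)$.

The part of a run from one visit of $h(V)$ up to, but excluding, the next is a *round*.

**Definition 2.4.** Such a program is in *sampling form* if it is a loop

```
while x ≠ o do  u := sample(Uniform[0,1]);  Q  od
```

with the following properties.

- The configuration $h(x)$ is the loop head with position $x$ and all other variables zero. The program starts in $h(V)$.
- The body $Q$ is deterministic and does not begin with a loop. For every $x\ne o$ and $u\in[0,1]$, it moves to a neighbour $\mathrm{next}(x,u)$ of $x$ and resets the other variables to zero.
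- Every round from $x$ takes at most $C\tau(x)$ steps, for a constant $C$.

The position $x$ may occupy several variables.

## 3 Energy Sequences

This section concerns networks only. For $\varphi,\psi\colon V\to\mathbb R$ define
$$\Gamma\varphi(x)=\sum_yP(x,y)\min\{1,(\varphi(x)-\varphi(y))^2\},\qquad \mathcal E(\psi)=\sum_{x,y}c(x,y)(\psi(x)-\psi(y))^2 .$$

**Definition 3.1.** An *energy sequence of length $d$* for a cost $\tau$ consists of functions $\varphi_0,\dots,\varphi_{d-1}\colon V\to[0,\infty)$ with $\varphi_0=0$ such that
$$E_j:=\sum m\,e^{-\varphi_{j-1}}\,\Gamma\varphi_j<\infty\quad(1\le j<d)\qquad\text{and}\qquad\sum m\,e^{-\varphi_{d-1}}\,\tau<\infty .$$

Each function discounts the energy of the next, and the last one discounts the running time.

*Killed walks.* A *killing rate* is a function $q\colon V\to[0,1]$ with $q(o)=1$. Suppose that each visit to $y$ kills the walk with probability $q(y)$. The expected number of visits to $y$ that the walk from $x$ survives is
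$$G_q(x,y)=\sum_{n\ge0}\ \sum_{x=x_0,\dots,x_n=y}\ \prod_{i=1}^nP(x_{i-1},x_i)\prod_{i=0}^n(1-q(x_i)).$$
We say that $q$ *controls* a function $w\colon V\to[0,\infty)$ if $G_qw(x)=\sum_yG_q(x,y)w(y)$ is finite for every $x$. The least killing rate is $q_0=1_o$.

We use three elementary facts:
$$m(x)G_q(x,y)=m(y)G_q(y,x),\qquad G_qw=(1-q)(w+PG_qw),\qquad G_q(y,x)\le G_{q_0}(x,x)<\infty.\tag{2}$$
The first follows by reversing paths, and the second by splitting off the first step. The third follows by stopping at the first visit to $x$, since $o$ is accessible from $x$.

A *killing sequence of length $d$* consists of killing rates $q_0=1_o,q_1,\dots,q_{d-1}$ such that $q_{j-1}$ controls $w_j$ for $1\le j\le d$. Here $w_j=q_j$ for $j<d$, and $w_d=\tau$.

**Theorem 3.2.**

(a) If there is an energy sequence of length $d$, then there is a killing sequence of length $d$.

(b) If the network is recurrent and has a killing sequence with $q_0\le\dots\le q_{d-1}$, then it has an energy sequence of length $d$.

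The proof uses three lemmas. The first treats the bottom of the sequence.

**Lemma 3.3.** If $\sum mw<\infty$, then $q_0$ controls $w$. Conversely, if the network is recurrent and a finitely supported killing rate $q$ controls $w$, then $\sum mw<\infty$.

*Proof.* By (2), $G_{q_0}(x,y)\le m(y)G_{q_0}(x,x)/m(x)$. This gives the first claim.

For the second, let $F$ be the support of $q$, and let $\partial F$ be the finite set of its neighbours outside $F$. A walk from $y\notin F$ almost surely visits $\partial F$ before entering $F$, so $\sum_{x\in\partial F}G_q(y,x)\ge1$. By (2),
$$\sum_{y\notin F}m(y)w(y)\le\sum_{x\in\partial F}m(x)\,G_qw(x)<\infty .\qquad∎$$

The second lemma adapts Agmon's method of exponential weights [1].

**Lemma 3.4.** Let $\varphi,w\ge0$ satisfy $\sum mwe^{-\varphi}<\infty$. If a killing rate satisfies
$$q\ge\min\{1,\ \Gamma\varphi/\kappa+we^{-\varphi}\}$$
outside a finite set, then $q$ controls $w$.

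*Proof.* Fix $x$ with $q(x)<1$, since otherwise $G_qw(x)=0$. Let $F\ni x$ be a finite subset of $\{q<1\}$. Let $G^F$ be the part of $G_q$ contributed by paths inside $F$, and put $v=G^F(\cdot,x)$.

The function $v$ vanishes outside $F$, is at most $G_{q_0}(x,x)$, and satisfies $v/(1-q)-Pv=1_x$ on $F$. Multiply this equation by $me^{2\varphi}v$ and sum over $F$. With $f=e^\varphi v$, symmetry of $c$ gives
$$\sum_{y\in F}\frac{m(y)f(y)^2}{1-q(y)}-\sum_{y,z}c(y,z)f(y)f(z)\cosh(\varphi(y)-\varphi(z))=m(x)e^{2\varphi(x)}v(x).$$
Since $2f(y)f(z)\le f(y)^2+f(z)^2$, it follows that
$$\sum_{y\in F}m(y)f(y)^2\Big(1+q(y)-\sum_zP(y,z)\cosh(\varphi(y)-\varphi(z))\Big)\le m(x)e^{2\varphi(x)}v(x).\tag{3}$$

Let $y\in F$ be a vertex at which the hypothesis on $q$ holds. As $q(y)<1$, we have $\Gamma\varphi(y)<\kappa$. Hence $|\varphi(y)-\varphi(z)|<1$ for every neighbour $z$. Because $\cosh t\le1+t^2$ for $|t|\le1$, the bracket in (3) is at least
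$$q(y)-\Gamma\varphi(y)\ge w(y)e^{-\varphi(y)}.$$
The terms at the finitely many other vertices are bounded independently of $F$, because $v$ is. Thus $\sum mwe^{\varphi}v^2\le C_x$, with $C_x$ independent of $F$.

By path reversal and the Cauchy–Schwarz inequality,
$$m(x)\,G^Fw(x)=\sum mwv\le\Big(C_x\sum mwe^{-\varphi}\Big)^{1/2}.$$
Now let $F$ increase to $\{q<1\}$. ∎

The third lemma is a version of Moser's logarithmic estimate [13]. It uses the following standard fact [15, Theorem 2.12]. In a recurrent network there are finitely supported functions $\chi_n\colon V\to[0,1]$ with $\chi_n\to1$ pointwise and $\mathcal E(\chi_n)\to0$.

**Lemma 3.5.** Let the network be recurrent, let $q$ be a killing rate, and let $g=e^{-\varphi}$ satisfy $g\ge(1-q)Pg$. Then every $\psi\colon V\to[0,1]$ satisfies
$$\sum m\psi^2\,\Gamma\varphi\le60\sum mq\psi^2+40\,\mathcal E(\psi).$$

*Proof.* Put
$$\theta(y,z)=\frac{g(z)-g(y)}{g(z)+g(y)}=\tanh\frac{\varphi(y)-\varphi(z)}2 .$$
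This function is antisymmetric, $|\theta|<1$, and $5\theta^2\ge\min\{1,(\varphi(y)-\varphi(z))^2\}$. Moreover,
$$g(z)/g(y)-1=2\theta/(1-\theta)\ge2\theta+\theta^2 .$$
If $q(y)\le1/2$, then $Pg(y)/g(y)-1\le2q(y)$. If $q(y)>1/2$, then $2\theta+\theta^2\le3\le6q(y)$. In both cases,
$$\sum_zP(y,z)\big(2\theta(y,z)+\theta(y,z)^2\big)\le6q(y).\tag{4}$$

Suppose first that $\psi$ has finite support, and let $S=\sum_{y,z}c(y,z)\psi(y)^2\theta(y,z)^2$. Multiply (4) by $m(y)\psi(y)^2$ and sum. Antisymmetry gives
$$S\le6\sum mq\psi^2-\sum_{y,z}c(y,z)\big(\psi(y)^2-\psi(z)^2\big)\theta(y,z).$$
From $ab\le2a^2+b^2/8$ we obtain
$$|\psi(y)^2-\psi(z)^2|\,|\theta|\le2(\psi(y)-\psi(z))^2+\tfrac14\big(\psi(y)^2+\psi(z)^2\big)\theta^2 .$$
Hence $S\le6\sum mq\psi^2+2\mathcal E(\psi)+S/2$, and so
$$\sum m\psi^2\Gamma\varphi\le5S\le60\sum mq\psi^2+20\,\mathcal E(\psi).$$
For general $\psi$, apply this to $\psi\chi_n$. Then use $\mathcal E(\psi\chi_n)\le2\mathcal E(\psi)+2\mathcal E(\chi_n)$ and Fatou's lemma. ∎

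*Proof of Theorem 3.2.* (a) Start with $w_d=\tau$. For $j=d-1,\dots,1$, define $w_j=q_j$ by $q_j(o)=1$ and, at other vertices,
$$q_j=\min\{1,\ \Gamma\varphi_j/\kappa+w_{j+1}e^{-\varphi_j}\}.$$
Since $\varphi_{j-1}\ge0$,
$$\sum mw_je^{-\varphi_{j-1}}\le m(o)+E_j/\kappa+\sum mw_{j+1}e^{-\varphi_j}.$$
By downward induction, all these sums are finite. Lemma 3.4 shows that $q_j$ controls $w_{j+1}$ for $j\ge1$. Lemma 3.3 shows that $q_0$ controls $w_1$.

(b) For $1\le j<d$ and $z\in V$, put $g_j^z=1_z+G_{q_j}P1_z$. By (2), this function is bounded and satisfies
$$g_j^z=1_z+(1-q_j)Pg_j^z .$$
Again by (2),
$$\sum mg_j^zw_{j+1}=m(z)\big(w_{j+1}(z)+PG_{q_j}w_{j+1}(z)\big)<\infty .$$
We can therefore choose weights $\varepsilon_z>0$, the same for all $j$, such that $g_j=\sum_z\varepsilon_zg_j^z$ is at most 1 and $\sum mg_jw_{j+1}<\infty$. Put $g_0=1$. Lemma 3.3 gives $\sum mg_0w_1<\infty$ as well.

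For $j\ge1$ we have $g_j>0$ and $g_j\ge(1-q_j)Pg_j$. Since the rates increase, $g_0\ge g_1\ge\cdots$. Let $\varphi_j=-\ln g_j$. The last condition of Definition 3.1 holds because $w_d=\tau$.

Lemma 3.5, with $\psi=e^{-\varphi_{j-1}/2}$, gives
$$E_j\le60\sum mg_{j-1}w_j+40\,\mathcal E(e^{-\varphi_{j-1}/2}).$$
The last term vanishes for $j=1$. For $j\ge2$, we use
$$(e^{-a/2}-e^{-b/2})^2\le(e^{-a}+e^{-b})\min\{1,(a-b)^2\}$$
to obtain
$$\mathcal E(e^{-\varphi_{j-1}/2})\le2\sum me^{-\varphi_{j-1}}\Gamma\varphi_{j-1}\le2E_{j-1}.$$
By induction, every $E_j$ is finite. ∎

## 4 Applying Energy Sequences to Probabilistic Programs

A step of level below $j$ releases the $j$-th component from condition (1). From the viewpoint of that component, such a step kills the walk. This leads to our main result.

**Theorem 4.1.** Let a program realize a network with cost $\tau$.

(a) If the program has a $d$-dimensional LexRSM map, then there is an energy sequence of length $d$ for $\tau$.

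(b) If the program is in sampling form, the converse holds. Its dimension is then the least length of an energy sequence for $\tau$.

*Proof.* (a) By soundness, the network is recurrent. Define the level of a round as the least level of its configurations.

For $x\ne o$ and $0\le j<d$, let $p_j(x)$ be the probability that a round from $x$ has level at most $j$. For a neighbour $y$, let $p_j(x,y)$ be this probability conditioned on the round leading to $y$. Put $q_j(x)=\max_yp_j(x,y)$ and $q_j(o)=1$. These rates increase with $j$, and away from $o$ they satisfy $p_j\le q_j\le p_j/\kappa$.

For $y\ne o$, let $H_j(x,y)$ be the expected number of rounds from $y$, in a run from $h(x)$, that are preceded only by rounds of level above $j$. It is the sum, over paths from $x$ to $y$ avoiding $o$, of the products of the weights $P(x',y')(1-p_j(x',y'))$. Comparing path by path,
$$G_{q_j}(x,y)\le H_j(x,y)(1-p_j(y)).\tag{5}$$

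Let $1\le j<d$. Consider the rounds of level at most $j$ that are preceded only by rounds of level at least $j$. At most one of them has level below $j$. Each of the others contains a step counted by $N_j$. Hence (5) gives
$$G_{q_{j-1}}q_j(x)\le\frac1\kappa\sum_{y\ne o}H_{j-1}(x,y)p_j(y)\le\frac{N_j(h(x))+1}\kappa .$$
A round of level $d$ from $y$ consists of at least $\tau(y)$ steps of level $d$. So (5) also gives
$$G_{q_{d-1}}\tau(x)\le N_d(h(x)).$$
These bounds are finite by Lemma 2.2(a). Thus the $q_j$ form an increasing killing sequence, and Theorem 3.2(b) applies.

(b) Take a killing sequence from Theorem 3.2(a). For $x\ne o$ and $y=\mathrm{next}(x,u)$, put
$$\xi(x,u)=\frac{\mathrm{Leb}\{u'\in[0,u]:\mathrm{next}(x,u')=y\}}{P(x,y)}.$$
For uniform $u$, this variable is uniform on $[0,1]$ and independent of the next vertex.

Give the configuration immediately after sampling $u$ at $x$ the least level $j\in\{1,\dots,d-1\}$ with $\xi(x,u)\le q_j(x)$, if there is one. Give all other configurations level $d$. Each round then contains at most one configuration of level below $d$.

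Let $I$ consist of $h(V)$, the successors of these configurations, and all configurations in $Q$ from which $Q$ finishes in $h(V)$. This is a Borel invariant closed under successors.

Independently of where it leads, a round from $y$ has level below $j$ with probability at least $q_{j-1}(y)$. For $j<d$, it has level exactly $j$ with probability at most
$$\max\{0,\,q_j(y)-q_{j-1}(y)\}\le(1-q_{j-1}(y))\,q_j(y).$$
Therefore
$$N_j(h(x))\le G_{q_{j-1}}q_j(x)\quad(j<d),\qquad N_d(h(x))\le C\,G_{q_{d-1}}\tau(x)+2 .$$
The additional 2 covers the last loop test and the last sampling step.

From any other non-terminal configuration of $I$, the run reaches one of finitely many $h(y)$ within a bounded number of steps. So all $N_j$ are finite on $I$, and Lemma 2.2(b) applies. ∎

Part (b) needs a source of rare events, as the next observation shows.

**Proposition 4.2.** Let a program realize an infinite network with $\inf m>0$. Suppose that every possible round has probability at least $\delta>0$, given its starting vertex. Then the program has no LexRSM map.

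*Proof.* Otherwise, consider the killing sequence from the proof of Theorem 4.1(a). Every non-zero value of every $w_j$ is at least $\delta$. If $q_{j-1}$ has finite support, Lemma 3.3 gives $\sum mw_j<\infty$, so $w_j$ has finite support. By induction $w_d=\tau$ has finite support, which contradicts $\tau\ge1$. ∎

This covers the left loop of the introduction and its planar analogue.

## 5 Dimensions of Concrete Programs

Let $T_1=\{2,4,8,\dots\}$ and $T_{i+1}=\{2^t:t\in T_i\}$, so that $T_{i+1}\subseteq T_i$. For $k\ge0$, the network $\mathcal B_k$ is the path on $\mathbb N_0$ with root $0$ and conductances
$$c(n,n+1)=c^{(k)}_n:=\prod_{i=1}^k2^{|T_i\cap[1,n]|}.$$
Its walk moves up from $n\ge1$ with probability
$$p(n)=\frac{2^{\nu(n)}}{2^{\nu(n)}+1},\qquad\nu(n)=|\{i\le k:n\in T_i\}|.$$
In particular, $\mathcal B_0$ gives the symmetric walk.

The following affine program $W_k$, started at $x=1$, realizes $\mathcal B_k$ in sampling form with cost $O(\log(n+2))$. The bracketed block is written out once for each $i=1,\dots,k$.

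```
while x ≥ 1 do
  u := sample(Uniform[0,1]);
  z := x;  p := 1/2;
  [ v := 0;
    while z > 1 do z := z/2; v := v+1 od;
    if z = 1 and v ≥ 1 then z := v; p := 2^i/(2^i+1) else z := 0 fi; ]
  if u ≤ p then x := x+1 else x := x-1 fi;
  u := 0;  z := 0;  v := 0;  p := 0
od
```

Put $L_0(n)=n+n_0$ and $L_{i+1}=\log_2L_i$, with $n_0$ so large that $L_{k+1}\ge1$. Since $|T_i\cap[1,n]|=L_i(n)+O(1)$, we have
$$c^{(i)}\asymp L_0L_1\cdots L_{i-1}\qquad(0\le i\le k+1).$$
Comparison with integrals gives, for $0\le i\le k$,
$$\sum_{t<n}\frac1{c^{(k)}_t}=O(L_k(n)),\qquad\sum\frac1{L_0\cdots L_{i-1}L_i^2}<\infty .\tag{6}$$

**Lemma 5.1.** Let $\varphi_0=0$, and for $1\le j\le k+1$ put
$$\varphi_j=4\ln L_{k+1-j},\qquad\rho_j=(L_0\cdots L_{k+1-j})^{-2}.$$
Then $(\varphi_j(n\pm1)-\varphi_j(n))^2=O(\rho_j(n))$, and
$$\sum c^{(k)}e^{-\varphi_{j-1}}\rho_j<\infty,\qquad\sum c^{(k)}e^{-\varphi_{k+1}}L_1<\infty .$$

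*Proof.* The first claim follows by differentiation.

For $j=1$, the summand is $O(1/(L_0\cdots L_{k-1}L_k^2))$. For $j\ge2$, put $i=k+1-j$. The summand is then
$$O\Big(\frac{L_{i+1}\cdots L_{k-1}}{L_0\cdots L_i\,L_{i+1}^4}\Big)=O\Big(\frac1{L_0\cdots L_i\,L_{i+1}^2}\Big).$$
Both are summable by (6). The last series has terms $O(L_0^{-2})$. ∎

**Lemma 5.2.** Consider a network on the path $\mathbb N_0$ with conductances $c_n=c(n,n+1)=\Omega(c_n^{(k)})$. Every energy sequence has length at least $k+2$. If $\tau(n)\ge2^n$, it has length at least $k+3$.

*Proof.* We show by induction on $j\le k$ that the sequence contains a function $\varphi_j$, and that
$$e^{\varphi_j}=O(L_{k-j}^{1/2}).\tag{7}$$
This is clear for $j=0$.

Assume (7). Then $c_ne^{-\varphi_j(n)}$ is bounded away from zero. For $j=0$ this is immediate, and for $j\ge1$ it follows from $c_n=\Omega(L_0(n))$. Hence $\sum me^{-\varphi_j}\tau=\infty$, and the sequence must continue with some $\varphi_{j+1}$.

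Put $\Delta_n=\varphi_{j+1}(n+1)-\varphi_{j+1}(n)$. Finiteness of $E_{j+1}$ gives
$$\sum_nc_ne^{-\varphi_j(n)}\min\{1,\Delta_n^2\}<\infty .$$
The weights are bounded away from zero, so $|\Delta_n|\ge1$ only finitely often. The truncation can therefore be removed. By Cauchy–Schwarz, (6) and (7),
$$\varphi_{j+1}(n)\le\varphi_{j+1}(0)+O\Big(\Big(\sum_{t<n}\frac{e^{\varphi_j(t)}}{c_t}\Big)^{1/2}\Big)=O\big(L_{k-j}^{1/4}L_k^{1/2}\big)=O\big(L_{k-j}^{3/4}\big).$$
For $j<k$ this implies (7) for $j+1$, because $L_{k-j-1}=2^{L_{k-j}}$.

For $j=k$, the argument shows that $\varphi_{k+1}$ exists and is $O(L_0^{3/4})$. If $\tau(n)\ge2^n$, then $\sum me^{-\varphi_{k+1}}\tau=\infty$, and one more function is needed. ∎

**Theorem 5.3.**

1. Every program in sampling form that realizes $\mathcal B_k$ with cost $O(\log(n+2))$ has dimension $k+2$. This applies to $W_k$ and, with $k=0$, to the right loop of the introduction.
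2. Every program in sampling form that realizes the simple random walk on $\mathbb Z^2$, rooted at the origin, with bounded cost has dimension $3$.
3. Some affine program in sampling form terminates almost surely and has no LexRSM map.

*Proof.* (1) In $\mathcal B_k$ we have $m\asymp c^{(k)}$. Combine Lemmas 5.1 and 5.2 with Theorem 4.1.

(2) There are $O(n+1)$ lattice points with $\|x\|_1=n$. Hence the functions of Lemma 5.1 for $k=1$, evaluated at $\|x\|_1$, form an energy sequence of length 3. Length 1 is impossible, since $\sum m=\infty$.

Suppose that $(0,\varphi)$ is an energy sequence. Only finitely many edges carry a difference of at least 1, so $\mathcal E(\varphi)<\infty$. We average along Pólya's urn, as in [10]. Let $Z_0=(0,0)$, and move from $(a,b)$ to $(a+1,b)$ with probability $(a+1)/(a+b+2)$, and otherwise to $(a,b+1)$.

By induction, $Z_n$ is uniform on the $n+1$ points with $a,b\ge0$ and $a+b=n$. The probabilities of the edges available at time $n$ sum to 1, and each is at most $1/(n+1)$. So Cauchy–Schwarz gives
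$$\mathbb E\,\varphi(Z_N)\le\varphi(0,0)+\Big(\mathcal E(\varphi)\sum_{n<N}\frac1{n+1}\Big)^{1/2}=O(\sqrt{\log N}).$$
By Jensen's inequality, $\sum e^{-\varphi}\ge(N+1)e^{-O(\sqrt{\log N})}$ for all large $N$. The series diverges, a contradiction.

(3) Let $S=\{t+i:i\ge1,\ t\in T_i\}$. Each $t\in T_i$ is a power of two exceeding $i$, so these sums are distinct. Give the path the conductances $c_n=2^{|S\cap[1,n]|}$. Its walk moves up with probability $2/3$ on $S$ and $1/2$ elsewhere.

The set $S$ is decidable and affine programs simulate counter machines. Hence some affine program realizes this network in sampling form. For every $k$ and $n\ge k$ we have $c_n\ge c^{(k)}_{n-k}=\Omega(c_n^{(k)})$. By Lemma 5.2 and Theorem 4.1(a), the program has no LexRSM map.

On the other hand, $c_n\le\bar c_n:=\prod_{i\ge1}2^{|T_i\cap[1,n]|}$. We have $\bar c_1=1$, and $\bar c_n=2^a\bar c_a$ whenever $a\ge1$ and $2^a\le n<2^{a+1}$. Therefore
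$$\sum_{n\ge1}1/\bar c_n=1+\sum_{a\ge1}1/\bar c_a ,$$
so this series diverges. Thus $\sum1/c_n=\infty$, which is the classical criterion for recurrence of a weighted path. ∎

## 6 Linear LexRSM Maps Revisited

The maps obtained so far need not be linear. One might hope that a program with a linear LexRSM map always has small dimension. This is not the case.

**Theorem 6.1.** For every $d\ge3$ there is an affine program without nondeterminism, whose only random statements are branchings with constant rational probabilities, such that:

1. it has a $d$-dimensional linear LexRSM map supported by a linear invariant;
2. it has no LexRSM map of smaller dimension, whatever the invariant.

Put $k=d-3$ and $d'=k+2$. We first implement $\mathcal B_k$ with coins, using runs of heads as the rare events. We then store the values of a non-linear map in program variables.

Let $M$ be the Markov chain with terminal state $(0,0)$ and states $(n,i)$ and $(n,*)$, for $n\ge1$ and $i\ge0$. Its moves are:

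- from $(n,i)$ to $(n,i+1)$ or $(n,*)$, with probability $1/2$ each;
- from $(n,*)$ to $(n+1,0)$ with probability $p(n)$, and otherwise to $(n-1,0)$.

**Lemma 6.2.** The chain $M$ has a $d'$-dimensional LexRSM map with dyadic values. Its values and levels are computable in elementary time.

*Proof.* *Rates.* Let $K$ be a large power of two. Put $r_0=0$ and
$$r_j(n)=\min\{1,\ K\,(c_n^{(k+2-j)})^{-2}\}\qquad(1\le j<d').$$
For $j\ge1$ these numbers are powers of $1/2$. In this proof, let $w_j=r_j$ for $1\le j<d'$, let $w_{d'}=3$, and let $q_j=r_j/(1+r_j)$ away from the root.

Take $\varphi_j$ and $\rho_j$ from Lemma 5.1. For $1\le j<d'$ we have $r_j\asymp\rho_j$ and $w_{j+1}e^{-\varphi_j}=O(\rho_j)$. If $K$ is large enough, then $q_j\ge\Gamma\varphi_j/\kappa+\rho_j$ outside a finite set. Lemma 3.4, applied to a small positive multiple of $w_{j+1}$, now shows that $q_j$ controls $w_{j+1}$. Lemma 3.3 shows that $q_0$ controls $w_1$. In both cases the required summability comes from Lemma 5.1.

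*A dyadic solution.* Fix $j\le d'$, and write $r=r_{j-1}$ and $w=w_j$. By (2), the finite function $f^*=G_{q_{j-1}}((1+r)w)$ solves
$$f(0)=0,\qquad Pf(n)=(1+r(n))(f(n)-w(n))\quad(n\ge1).\tag{8}$$
It satisfies $f^*(n)\ge w(n)$ for $n\ge1$.

Let $f$ be the solution of (8) in which $f(1)$ is a fixed integer exceeding $f^*(1)$. The difference $D=f-f^*$ has $D(0)=0<D(1)$ and satisfies
$$p(n)\big(D(n+1)-D(n)\big)=(1-p(n))\big(D(n)-D(n-1)\big)+r(n)D(n).$$
By induction $D$ is non-decreasing, so $f\ge f^*$. For $n\ge1$ it follows that
$$(1-r)Pf+w=(1-r^2)(f-w)+w\le f .\tag{9}$$
Equation (8) can be written as
$$f(n+1)=(1+2^{-\nu(n)})(1+r(n))(f(n)-w(n))-2^{-\nu(n)}f(n-1).$$
Hence $f$ and $Pf$ are dyadic and computable in time polynomial in $n$.

*The map.* Give $(n,i)$ the least level $j<d'$ with $2^ir_j(n)=1$, if there is one. Give all other non-terminal states level $d'$.

For the fixed index $j$ and $n\ge1$, define
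$$\alpha_i=1-2^ir(n)\,[2^ir(n)\le1],\qquad\beta_i=\begin{cases}2^iw(n)\,[2^iw(n)\le1]&\text{if }j<d',\\3&\text{if }j=d'.\end{cases}$$
Put
$$\eta_j(0,0)=0,\qquad\eta_j(n,i)=\alpha_i\,Pf(n)+\beta_i,\qquad\eta_j(n,*)=Pf(n)+[j=d'].$$
These values are non-negative and dyadic. By (9), $\eta_j(n,0)\le f(n)$ for all $n\ge0$. This gives (1) at the states $(n,*)$.

If $(n,i)$ has level at least $j$, then $2^ir(n)\ne1$, and so $(\alpha_{i+1}+1)/2=\alpha_i$. For $j<d'$ we also have $\beta_{i+1}/2=\beta_i-[2^ir_j(n)=1]$. For $j=d'$ we have $(\beta_{i+1}+1)/2=\beta_i-1$. In both cases (1) holds at $(n,i)$. ∎

*Proof of Theorem 6.1.* *The program.* Encode the states of $M$ as natural numbers by a polynomial pairing function, so that $(0,0)$ has code $0$ and $(n,0)$ has code at least $n$. A variable $s$ holds the current state, and $y_1,\dots,y_{d'}$ hold its values under the map $\eta$ of Lemma 6.2. The program starts in state $(1,0)$.

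```
while s ≥ 1 do
  Compute;
  case (λ, p) of            // one copy of the next line per value of (λ, p)
    if prob(p) then s := s'; y := a  else s := s''; y := b fi;
  reset all variables except s and y to 0
od
```

The deterministic routine `Compute` leaves $s$ and $y$ unchanged. It finds the level $\lambda$ of $s$, its successors $s'$ and $s''$, the probability $p$ of $s'$, and the vectors $a=\eta(s')$ and $b=\eta(s'')$. The pair $(\lambda,p)$ takes finitely many values.

A *counter loop* has the form `while t ≥ 1 do R; t := t-1 od`, where `R` is loop-free and does not change $t$. We write `Compute` as a sequence of loop-free statements and counter loops, keeping all variables non-negative:

1. A fixed number of doubling loops compute a number $t\ge2^s$ that bounds the running time of a counter machine for the task. This is possible because elementary time on Turing machines is elementary time on counter machines.
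2. One counter loop, with $t$ iterations, simulates that machine.
3. Halving loops convert the integer outputs into the dyadic numbers $a_j$ and $b_j$.

*The lower bound.* Let $h(n)$ be the configuration at the loop head in state $(n,0)$. Each round from $h(n)$ takes at least $2^n$ steps. So the program realizes $\mathcal B_k$ with cost $2^n$. By Theorem 4.1(a) and Lemma 5.2, its dimension is at least $k+3=d$.

*The linear map.* The invariant states that all variables are non-negative. At the probabilistic branching for $(\lambda,p)$ it also states
$$pa_j+(1-p)b_j\le y_j-[j=\lambda]\qquad(j\le\lambda).$$
These are linear constraints. By Lemma 6.2 they hold in reachable configurations.

Let $Y_j$ be $a_j$ in the first branch and $b_j$ in the second, until $y_j$ has been overwritten. At all other locations let $Y_j$ be $y_j$. Then only probabilistic transitions change the value of $Y_j$.

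In the control flow graph, contract every counter loop to a point, and delete the probabilistic transitions and the terminal self-loop. The result is acyclic. Hence there is a function $H$ from locations to some set $\{0,\dots,A-1\}$ that is constant on each counter loop and strictly decreases along the remaining transitions.

Within a counter loop with counter $t$, put $Z=A't+\mathrm{off}(\ell)$ at location $\ell$. Here the integer offset strictly decreases along the body, from $A'-1$ at the head to $0$ at the decrement. Put $Z=0$ elsewhere. Every transition inside a counter loop lowers $Z$ by at least 1.

Now consider the linear map
$$(Y_1,\ \dots,\ Y_{d'-1},\ AY_{d'}+H,\ Z).$$
It has $d'+1=d$ components, all non-negative on the invariant. It satisfies (1) with the following levels.

- A probabilistic branching with $\lambda<d'$ has level $\lambda$.
- A probabilistic branching with $\lambda=d'$ has level $d'$. Indeed, $AY_{d'}$ falls by at least $A$ in expectation, while $H$ rises by at most $A-1$.
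- A transition inside a counter loop has level $d'+1$.
- Every other transition from a non-terminal location has level $d'$. ∎

In this map the level depends only on the transition or probabilistic branching taken. It is therefore of the form for which the synthesis algorithm of [2] searches.

## 7 Related Work

*Lexicographic supermartingales.* LexRSMs, their soundness, and the separation of dimensions one and two are due to Agrawal, Chatterjee and Novotný [2]. Later work relaxes non-negativity [6, 14]; our lower bounds are not claimed for those variants.

The closest work on expressiveness is that of Kura and Unno [8]. They characterize a single generalized Streett supermartingale by expected visit counts, which is the content of Lemma 2.2. They also show that its lexicographic extension goes beyond positive recurrence but is incomplete. We therefore do not claim incompleteness itself as new. Our contribution is to determine the number of components.

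*Other proof rules.* McIver, Morgan, Kaminski and Katoen [12] give a rule in which progress may depend on the value of the supermartingale. Majumdar and Sathiyanarayana [11] give relatively complete rules for discrete probabilistic choice and bounded nondeterminism, including an explicit certificate for the planar walk. These rules combine a supermartingale with a separate progress condition, so our bounds do not apply to them.

*Non-probabilistic programs.* The least dimension of a *linear* lexicographic ranking function is studied in [3, 4]. That quantity depends on the restriction to linear components, which our lower bounds do not use.

*Potential theory.* Lemmas 3.4 and 3.5 adapt the methods of Agmon [1] and Moser [13]. The use of Pólya's urn to spread a flow over the lattice comes from Levin and Peres [10]. The networks $\mathcal B_k$ are discrete versions of the familiar iterated-logarithm refinements of Lamperti's critical walks [9].

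## 8 Conclusion and Future Work

For reversible walks in sampling form with non-zero transition probabilities bounded below, the number of components needed by a LexRSM map is the least length of an energy sequence. This criterion separates the half-line from the plane. It also shows that every additional component adds power, even among affine programs without nondeterminism that have linear maps.

Three questions remain open here. First, both directions of the criterion use reversibility, and we do not know a substitute for general Markov chains. Second, with nondeterminism a single assignment of levels must serve all schedulers, which may require a different notion of energy. Third, it would be interesting to find the corresponding criterion when components may become negative.
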